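# The Network Matters on Only Finitely Many Time Scales: A Sharp Law for Distributed Strongly Convex Subgradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean square deviation (MSD) of the distributed stochastic subgradient algorithm for nonsmooth, $\lambda$-strongly convex costs whose stochastic subgradients have second moment at most $G^2$. The known bounds exceed the centralized guarantee $G^2/(\lambda^2t)$ by a factor that grows with the inverse spectral gap. We show that such a factor can be present on only a bounded number of time scales $[2^k,2^{k+1})$. The bound on this number does not depend on the costs, the noise or the dimension. Hence, on every fixed network, the unmodified algorithm asymptotically meets the centralized guarantee with the same constant. Its cumulative MSD is at most $(1+o(1))(G^2/\lambda^2)\ln T$ uniformly over all problems, which is minimax optimal for our oracle model. We also determine the worst-case number of exceptional scales. For symmetric weights it is proportional to the relaxation time. For general weights it obeys a power law with sharp exponent $\pi/(\pi-2\vartheta)$, where $\vartheta$ is the sector angle of the network Laplacian. It is $\Theta(N^2)$ on a circle of $N$ nodes and $2^{\Theta(N)}$ on a directed circle.

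**Index Terms.** Distributed processing, nonsmooth convex optimization, diffusion strategies, network independence, directed networks.

## I. Introduction

When $N$ agents minimize a sum of private costs by talking to their neighbors, the basic question is how much accuracy they lose relative to a processor that sees everything. The standard algorithm alternates a local stochastic subgradient step with local averaging [2], [3]. For nonsmooth strongly convex costs, the centralized method guarantees an MSD of $G^2/(\lambda^2t)$ after $t$ rounds, up to the effect of the initial point [4]. Vanli, Sayin and Kozat [1] analyzed the distributed version with the aim of matching centralized performance asymptotically. Their MSD bound, however, carries a factor of order $1+\sigma\sqrt N/(1-\sigma)$, where $\sigma$ is the second largest singular value of the combination matrix. This factor does not fade with time.

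Here, we determine what the network costs. An adversary who knows the horizon can make the MSD exceed the centralized guarantee by a large network-dependent factor, however late the horizon is. No single problem, however, can do so at many widely separated horizons. The effect of the network has a finite budget, which we compute.

For smooth costs, the network is known to become irrelevant after a transient [5], [6]. Those analyses rely on Lipschitz gradients. For nonsmooth costs, Ying and Sayed [7] obtain a steady-state error of the order of the step size. The recent $O(1/t)$ MSD bounds in [8], [9] still have a network-dependent leading constant, of order $1/(1-\sigma^2)$ in [9]. The closest result is due to Olshevsky [10]. He proves asymptotic network independence for convex costs with the suboptimal step sizes $t^{-\beta}$, $1/2<\beta<1$, and shows that it fails at the optimal $\beta=1/2$. Primal–dual methods move the network into a lower-order term of the objective error by using extra variables and inner loops [11]–[13]. Our results concern the plain algorithm at its optimal rate.

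Our proofs use several existing ideas. We compare the iterates with the equilibrium for a frozen step size, as in the penalty view of decentralized gradient descent [14] and in diagonal penalty schemes [15]. Telescoping bounds on the increments of a regularization path are familiar in Tikhonov regularization; see, e.g., [16, Lemma 2.2]. Our summation across scales uses a multiplier of Zames–Falb type [17], applied to the logarithm of the step size. The connection between sector angles and cyclic monotonicity goes back to Asplund [18]. Our hard costs are maxima of affine functions, as in convex interpolation [19].

Our contributions are the following.

1. We bound the excess over the centralized guarantee, summed over any collection of time scales, in every dimension (Theorem 1).
2. We deduce asymptotic network independence with the centralized constant, and minimax optimality of the cumulative MSD (Corollary 1).
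3. We bound the number of exceptional scales from above and below, with the same exponent for every network (Theorem 2).
4. We extend the upper bound to the consensus strategy and to periodic networks, including local updates.

The results concern the MSD rather than the objective error. The benchmark is the dimension-free centralized guarantee, which contains no factor $1/N$. This is the natural benchmark without smoothness, since parallel queries do not accelerate worst-case nonsmooth minimization in high dimension [20].

Section II describes the problem, and Section III contains the main results. Section IV gives the extensions, Section V evaluates specific topologies, and Section VI concludes.

## II. Problem Description

### A. Notation

The Euclidean norm is $|\cdot|$, the conjugate transpose of a complex vector is $(\cdot)^*$, and $\jmath=\sqrt{-1}$. For stacked vectors $u=(u_1,\dots,u_N)$ and $v=(v_1,\dots,v_N)$ with blocks in $\mathbb R^p$, we put
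$$\langle u,v\rangle=\frac1N\sum_i u_i^Tv_i,\qquad \|u\|^2=\langle u,u\rangle .$$
Matrices of size $N\times N$ act on the blocks. A vector of $\mathbb R^p$ is identified with the stacked vector of $N$ equal blocks. A vector is *balanced* if its $N$ blocks sum to zero, and $u^\perp$ is $u$ minus its block average. The letter $C$ denotes absolute constants, which may change from line to line.

### B. System Overview

Let $\mathcal W\subset\mathbb R^p$ be nonempty, closed and convex, and let $N\ge2$. We assume the following.

- Each cost $f_i$ is $\lambda$-strongly convex and $G_i$-Lipschitz on $\mathcal W$. We put $G^2=\frac1N\sum_iG_i^2$.
- At round $t$, node $i$ receives $\hat g_{t,i}$. Given the past, its mean is a subgradient of $f_i$ at $w_{t,i}$ and its second moment is at most $G_i^2$. As in [1], the nodes' noises need not be independent.
- The combination matrix $H$ is doubly stochastic and irreducible.

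The target is $w^\star=\arg\min_{\mathcal W}\sum_if_i$. Fix $\alpha\in[1,2]$. We number the rounds from $t=2$, so that $\alpha=2$ is the schedule of [1].

> **Algorithm 1 (diffusion).** Start from any $w_{2,i}\in\mathcal W$. For $t=2,3,\dots$, put $\mu_t=\alpha/(\lambda t)$ and compute
> $$\phi_{t,i}=\Pi_{\mathcal W}(w_{t,i}-\mu_t\hat g_{t,i}),\qquad w_{t+1,i}=\sum_jH_{ij}\phi_{t,j}.$$

Here $\Pi_{\mathcal W}$ is the Euclidean projection. We measure the error by
$$\mathrm{MSD}_t=\mathbb E\|w_t-w^\star\|^2,\qquad e_t=\frac{\lambda}{G}\sqrt{t\,\mathrm{MSD}_t}.$$
The centralized guarantee [4] corresponds to $e_t^2\le c_\alpha$, where
$$c_\alpha=\frac{\alpha^2}{2\alpha-1}\in[1,4/3].$$
The $k$th *time scale* is $I_k=\{t:2^k\le t<2^{k+1}\}$, $k\ge1$.

### C. Network Constants

The Laplacian $I-H$ is invertible on balanced vectors. Let $K$ be its inverse there. With $\zeta$ ranging over balanced unit vectors of $\mathbb C^N$, define
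$$\kappa=\max_\zeta\operatorname{Re}\zeta^*K\zeta,\qquad \vartheta=\max_\zeta|\arg\zeta^*K\zeta|,\qquad \gamma=1-\frac{2\vartheta}{\pi}.\tag{1}$$
Let $\kappa_0\le\kappa$ be the largest value of $\operatorname{Re}\zeta^*K\zeta$ among the $\zeta$ that attain the angle $\vartheta$.

Since $H$ is nonexpansive, $\operatorname{Re}y^*(I-H)y\ge\frac12|(I-H)y|^2$. Thus $\operatorname{Re}\zeta^*K\zeta\ge\frac12$ for every $\zeta$. If $\sigma<1$, then $\kappa\le1/(1-\sigma)$.

For $y=K\zeta$, the number $\zeta^*K\zeta$ is the conjugate of $y^*(I-H)y$. Hence $\vartheta$ is also the sector angle of $I-H$. For a permutation matrix $P$, the matrix $I-P$ is normal and its eigenvalues lie in the sector of half-angle $\pi/2-\pi/N$. Birkhoff's theorem therefore gives $2/N\le\gamma\le1$.

For symmetric $H$ we have $\gamma=1$, and $\kappa_0=\kappa=1/(1-\lambda_2(H))$ is the relaxation time. Finally, put
$$\Lambda(n)=\frac{n}{(n+1)^\gamma-1}.$$
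This function is nondecreasing and satisfies $1\le\Lambda(n)\le2n^{1-\gamma}/\gamma$. It equals $1$ for symmetric $H$.

## III. Main Results

Rescaling the variable by $\lambda/G$ and the costs by $\lambda/G^2$ leaves $e_t$ unchanged. In the lemmas and in the proofs of the theorems we therefore take $\lambda=G=1$.

Define $F(v)=\frac1N\sum_if_i(v_i)$ on $\mathcal W^N$, and $F=+\infty$ elsewhere. With respect to $\|\cdot\|$, the function $F$ is $1$-strongly convex and is $1$-Lipschitz on $\mathcal W^N$. Quadratic growth and the Lipschitz bound give $|w-w^\star|\le2$ for all $w\in\mathcal W$.

We first show that the algorithm follows a deterministic reference path with the centralized error, provided that the path nearly solves the network equations.

**Lemma 1.** *Let $v_u,g_u$, $s\le u\le t$, be deterministic with $g_u\in\partial F(v_u)$. Put $z_u=v_u+\mu_ug_u$ and $\rho_u=(\mathbb E\|w_u-z_u\|^2)^{1/2}$. Then*
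$$\rho_t\le\frac{s+1}{t}\rho_s+\sqrt{\frac{c_\alpha}{t}}+\frac Ct+\frac2t\sum_{u=s}^{t-1}u\,\|Hv_u-z_{u+1}\|.\tag{2}$$

No spectral gap appears in (2), because we never bound the disagreement between the nodes.

**Proof.** Consider one round and drop its index. Nonexpansiveness of the projection and strong monotonicity of $\partial F$ give, conditionally on the past,
$$\begin{aligned}\mathbb E\|\phi-v\|^2&\le\|w-v\|^2-2\mu\langle g,w-v\rangle-2\mu\|w-v\|^2+\mu^2\\&=\|w-z\|^2-\|\mu g\|^2-2\mu\|w-v\|^2+\mu^2.\end{aligned}$$
Since $w-z=(w-v)-\mu g$, the Cauchy–Schwarz inequality gives
$$\|w-z\|^2\le\Big(1+\frac1{2\mu}\Big)\big(2\mu\|w-v\|^2+\|\mu g\|^2\big).$$
Hence $\mathbb E\|\phi-v\|^2\le\|w-z\|^2/(1+2\mu)+\mu^2$.

Now $w_{u+1}-z_{u+1}=H(\phi_u-v_u)+(Hv_u-z_{u+1})$. With $q_u=u/(u+2\alpha)$, we obtain
$$\rho_{u+1}\le\sqrt{q_u\rho_u^2+\mu_u^2}+\|Hv_u-z_{u+1}\|.\tag{3}$$
Define $\varepsilon_2=0$ and $\varepsilon_{u+1}=q_u\varepsilon_u+\mu_u^2$. Put $Q_{s,t}=(\prod_{u=s}^{t-1}q_u)^{1/2}$. Since $q_u\le u/(u+2)$, we have $Q_{s,t}\le(s+1)/t$. Using $\sqrt{q(a+b)^2+\mu^2}\le\sqrt{qa^2+\mu^2}+\sqrt q\,b$ for $a,b\ge0$, induction on (3) yields
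$$\rho_t\le Q_{s,t}\rho_s+\sqrt{\varepsilon_t}+\sum_{u=s}^{t-1}Q_{u+1,t}\|Hv_u-z_{u+1}\|.$$

It remains to bound $\varepsilon_t$. The difference $\delta_u=\varepsilon_u-c_\alpha/u$ satisfies
$$\delta_{u+1}=q_u\delta_u+\alpha^2\Big(\frac1{u^2}-\frac1{(u+1)(u+2\alpha)}\Big)\le q_u\delta_u+\frac C{u^3}.$$
Thus $u(u+1)(\delta_u)_+$ grows by at most $C/u$ per round. This gives $\delta_t\le C(\ln t)/t^2$, and hence $\sqrt{\varepsilon_t}\le\sqrt{c_\alpha/t}+C/t$. Since $Q_{u+1,t}\le2u/t$, (2) follows. $\square$

Our reference path is the equilibrium of the network for a frozen step size.

**Lemma 2.** *For every $\mu>0$ there is a unique pair $(v,g)=(v(\mu),g(\mu))$ with $g\in\partial F(v)$ and $Hv=v+\mu g$. Put*
$$D(\mu)=F(w^\star)-F(v)+\langle g,v-w^\star\rangle ,$$
*and let $(v',g')$ be the pair for $\mu'$. Then:*

*(a) $g$ is balanced, $\|g\|\le1$, and $v^\perp=-\mu Kg$;*

*(b) $\frac12\|v-w^\star\|^2\le D(\mu)\le\mu\|K\|$;*

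*(c) $D(\mu)-D(\mu')\le\mu\langle g'-g,Kg\rangle$;*

*(d) if $\mu>\mu'$, then $\|v-v'\|^2\le(\mu/\mu'-1)(D(\mu)-D(\mu'))$. In particular, $D$ is nondecreasing.*

The Bregman distance $D$ thus controls both the bias of the equilibrium and its motion.

**Proof.** The equation says that $v=\operatorname{prox}_{\mu F}(Hv)$. The right side is a strict contraction of $v$, which gives existence and uniqueness.

(a) The relation $\mu g=-(I-H)v$ shows that $g$ is balanced and that $v^\perp=-\mu Kg$. Since $Hv\in\mathcal W^N$,
$$\mu\|g\|^2=\langle g,Hv-v\rangle\le F(Hv)-F(v)\le\mu\|g\|.$$

(b) The lower bound is strong convexity. For the upper bound, $\langle g,v-w^\star\rangle=-\mu\langle g,Kg\rangle\le0$, and
$$F(w^\star)-F(v)\le F(v-v^\perp)-F(v)\le\|v^\perp\|\le\mu\|K\|.$$

(c) The inequality $F(v)\ge F(v')+\langle g',v-v'\rangle$ gives $D(\mu')\ge D(\mu)+\langle g'-g,v-w^\star\rangle$. Since $g'-g$ is balanced, the inner product equals $-\mu\langle g'-g,Kg\rangle$.

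(d) Put $\Delta=g'-g$. Strong monotonicity and (a) give
$$\|v-v'\|^2\le\mu\langle\Delta,Kg\rangle-\mu'\langle\Delta,Kg'\rangle=(\mu-\mu')\langle\Delta,Kg'\rangle-\mu\langle\Delta,K\Delta\rangle.$$
We have $\langle\Delta,K\Delta\rangle\ge0$. Part (c), with the two step sizes exchanged, gives $\mu'\langle\Delta,Kg'\rangle\le D(\mu)-D(\mu')$. $\square$

Part (b) allows $D(\mu)/\mu$ to be large at any one step size. The next lemma, which is the central estimate, shows that it cannot be large at many separated step sizes.

**Lemma 3.** *If $\tau_1,\dots,\tau_n>0$ satisfy $\tau_{a+1}\le\tau_a/2$, then*
$$\sum_{a=1}^n\frac{D(\tau_a)}{\tau_a}\le18\,\kappa\,\Lambda(n).\tag{4}$$

For symmetric $H$, the inequalities (c) for consecutive step sizes telescope. In general they do not. We instead combine them over all pairs, with the weights of a fractional difference of order $\gamma$.

**Proof.** Write $(1-x)^\gamma=1-\sum_{k\ge1}\nu_kx^k$. Since $0<\gamma\le1$, we have $\nu_k\ge0$, $\nu_1=\gamma$ and $\sum_k\nu_k=1$. The tails $r_m=\sum_{k>m}\nu_k$ are the coefficients of $(1-x)^{\gamma-1}$, and their partial sums are the coefficients of $(1-x)^{\gamma-2}$. Therefore
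$$r_m=\prod_{j=1}^m\Big(1-\frac\gamma j\Big)\le(m+1)^{-\gamma},\qquad \sum_{m=0}^{2n-1}r_m=\prod_{j=1}^{2n-1}\Big(1+\frac{1-\gamma}j\Big)\le(2en)^{1-\gamma}.\tag{5}$$

Set $\tau_{n+1}=\dots=\tau_{2n}=\epsilon>0$. Let $g_a=g(\tau_a)$ for $1\le a\le2n$, and $g_a=0$ for all other integers $a$. Put $\Phi(\omega)=\sum_ag_ae^{-\jmath a\omega}$. Parseval's identity, with the Hermitian extension of the inner product, gives
$$\sum_a\Big\langle g_a-\sum_{k\ge1}\nu_kg_{a+k},\,Kg_a\Big\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\Big[\overline{(1-e^{\jmath\omega})^\gamma}\,\langle\Phi(\omega),K\Phi(\omega)\rangle\Big]d\omega.$$
The first factor in the bracket lies in the sector of half-angle $\gamma\pi/2$. The second lies in the sector of half-angle $\vartheta$, because $\Phi(\omega)$ is balanced. These angles add up to $\pi/2$, so the integral is nonnegative. Rearranging and using $\|g_a\|\le1$, we get
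$$\sum_{1\le a<b\le2n}\nu_{b-a}\langle g_b-g_a,Kg_a\rangle\le\sum_{a=1}^{2n}r_{2n-a}\langle g_a,Kg_a\rangle\le\kappa(2en)^{1-\gamma}.\tag{6}$$

The terms on the left with $a>n$ vanish. For $a\le n$, Lemma 2(c) bounds the inner product below by $(D(\tau_a)-D(\tau_b))/\tau_a$. Let $\epsilon\to0$, so that $D(\epsilon)\to0$ by Lemma 2(b). Let $S$ denote the sum in (4). We have
$$\sum_{b=a+1}^{2n}\nu_{b-a}\ge1-r_n\quad(a\le n),\qquad \frac{\tau_b}{\tau_a}\le2^{a-b}\quad(a<b\le n).$$
Consequently,
$$\Big(1-r_n-\sum_{k\ge1}\nu_k2^{-k}\Big)S\le\kappa(2en)^{1-\gamma}.$$
Here $\sum_k\nu_k2^{-k}=1-2^{-\gamma}\le\gamma\ln2\le(1-r_n)\ln2$. Using (5) and $n+1\le2n$, we conclude that
$$S\le\frac{\kappa(2en)^{1-\gamma}}{(1-\ln2)(1-(n+1)^{-\gamma})}\le\frac{2e}{1-\ln2}\,\kappa\Lambda(n)\le18\kappa\Lambda(n).\qquad\square$$

We now combine the three lemmas. Define the *excess* on the $k$th scale by
$$\beta_k=\max_{t\in I_k}\big(e_t-\sqrt{c_\alpha}\big)_+ .$$

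**Theorem 1.** *For every problem of Section II, in every dimension, and for every set $\mathcal K$ of $n$ positive integers, Algorithm 1 satisfies*
$$\sum_{k\in\mathcal K}\beta_k^2\le\frac{C\,\kappa\,n}{(n+1)^\gamma-1}.\tag{7}$$
*In particular, if $H$ is symmetric, then $\sum_{k=1}^\infty\beta_k^2\le C/(1-\lambda_2(H))$.*

For symmetric weights, the factor that earlier bounds charge on every scale therefore suffices for all scales together.

**Proof.** Apply Lemma 1 with $s=2$, $v_u=v(\mu_u)$ and $g_u=g(\mu_u)$. Then $z_u=Hv_u\in\mathcal W^N$, so $\rho_2\le4$. Write $D_u=D(\mu_u)$. By Lemma 2(b) and (d),
$$\|z_t-w^\star\|\le\sqrt{2D_t},\qquad \|Hv_u-z_{u+1}\|\le\|v_u-v_{u+1}\|\le\sqrt{(D_u-D_{u+1})/u}.$$
It follows that
$$e_t\le\sqrt{c_\alpha}+\frac C{\sqrt t}+\sqrt{2tD_t}+\frac2{\sqrt t}\sum_{u=2}^{t-1}\sqrt{u(D_u-D_{u+1})}.\tag{8}$$

Put $d_k=D_{2^k}/\mu_{2^k}$ for $k\ge1$, and $d_k=0$ otherwise. Cauchy–Schwarz and telescoping give
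$$\sum_{u\in I_j}\sqrt{u(D_u-D_{u+1})}\le\sqrt{2^{2j+1}D_{2^j}}\le2\cdot2^{j/2}\sqrt{d_j}.$$
For $t\in I_k$, monotonicity of $D$ gives $2tD_t\le8d_k$. Hence (8) implies
$$\beta_k\le C\,2^{-k/2}+C\sum_{j\ge0}2^{-j/2}\sqrt{d_{k-j}}.$$
For each fixed $j$, Lemma 3 gives $\sum_{k\in\mathcal K}d_{k-j}\le18\kappa\Lambda(n)$. Minkowski's inequality in $\ell^2(\mathcal K)$ and the bound $\kappa\Lambda(n)\ge1/2$ prove (7). $\square$

**Corollary 1.** *(a) On every network,*
$$\limsup_{t\to\infty}\ t\,\mathrm{MSD}_t\le c_\alpha G^2/\lambda^2 .$$
*If $\sigma<1$, the same bound holds at each individual node. In that case the time-weighted average of [1], at each node, satisfies it with $\frac{16}9c_\alpha$ in place of $c_\alpha$.*

*(b) For all $T\ge2$,*
$$\Big(\sum_{t=2}^T\mathrm{MSD}_t\Big)^{1/2}\le\frac G\lambda\Big(\sqrt{c_\alpha\ln T}+C\sqrt{\kappa/\gamma}\,(\log_2T)^{(1-\gamma)/2}\Big).\tag{9}$$

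*(c) For $\alpha=1$, the worst-case cumulative MSD is $(1+o(1))(G^2/\lambda^2)\ln T$. No estimator that queries all $N$ oracles in each round has a smaller leading constant over the problems of Section II.*

**Proof.** (a) Suppose that $\beta_k\ge\eta>0$ for infinitely many $k$. Then (7) gives $\eta^2\le C\kappa/((n+1)^\gamma-1)$ for every $n$, which is impossible. So $\beta_k\to0$.

If $\sigma<1$, then $\|w_{t+1}^\perp\|\le\sigma(\|w_t^\perp\|+\mu_t\|\hat g_t\|)$. Thus $\mathbb E\|w_t^\perp\|^2=O(t^{-2})$, which gives the claim at each node. The average in [1] has weights asymptotic to $2t/T^2$. Its bound follows from Minkowski's inequality and $\sum_{t\le T}2t^{1/2}/T^2\sim\frac43T^{-1/2}$.

(b) Use $e_t\le\sqrt{c_\alpha}+\beta_k$ on $I_k$, the bound $\sum_{t\in I_k}1/t\le1$, Minkowski's inequality, and (7) with $n=\lfloor\log_2T\rfloor$.

(c) The upper bound is (9). For the lower bound, take $\mathcal W=[-r,r]$ and $f_i(w)=\lambda(w-\theta)^2/2$ with unknown $\theta\in\mathcal W$. At round $t$, let every oracle return $\lambda(w-\theta)+sZ_t$. Here the $Z_t$ are independent standard normals shared by the nodes, and $s^2=G^2-4\lambda^2r^2$.

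After $t$ rounds, the available information is $t$ normal samples with mean $\theta$ and variance $s^2/\lambda^2$. Choose the prior on $[-r,r]$ proportional to $\cos^2(\pi\theta/2r)$, which has Fisher information $\pi^2/r^2$. The van Trees inequality [21] bounds the Bayes risk below by $(t\lambda^2/s^2+\pi^2/r^2)^{-1}$. Sum over $t\le T$, let $T\to\infty$, and then let $r\to0$. $\square$

We next show that the exponent $\gamma$ is the true one. The construction needs vectors for which the multiplier argument of Lemma 3 is nearly tight.

**Lemma 4.** *For every $n\ge1$ there are $\xi_1,\dots,\xi_{n+1}\in\mathbb C^{n+1}$ with $|\xi_a|\le1$ such that, for all $a<b$,*
$$\operatorname{Re}\big[e^{-\jmath\vartheta}\xi_a^*(\xi_b-\xi_a)\big]\ge\frac{\cos\vartheta}{2\big((18(n+1))^\gamma-1\big)}.\tag{10}$$

**Proof.** For $\gamma=1$, take the scalars $\xi_a=(n+1+a)/(2n+2)$.

For $\gamma<1$, consider on $(0,1)$ the density
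$$\varrho(\omega)=\sum_{j\ge0}(\omega+j)^{-1-\gamma}-\frac1\gamma.$$
It is nonnegative, because the sum is at least $\int_1^\infty x^{-1-\gamma}dx=1/\gamma$. The functions $u_a(\omega)=e^{2\pi\jmath a\omega}-1$ belong to $L^2(\varrho)$. The standard integral $\int_0^\infty(e^{\jmath x}-1)x^{-1-\gamma}dx=\Gamma(-\gamma)e^{-\jmath\pi\gamma/2}$ gives, for integers $a\ge1$,
$$\Psi(a):=\int_0^1u_a\varrho\,d\omega=\Gamma(-\gamma)(2\pi a)^\gamma e^{-\jmath\pi\gamma/2}+\frac1\gamma.$$
Because $\vartheta+\pi\gamma/2=\pi/2$, we have $\operatorname{Re}[e^{-\jmath\vartheta}\Psi(a)]=(\cos\vartheta)/\gamma$ for every $a\ge1$. The identity $\bar u_a(u_b-u_a)=u_{b-a}-u_b+u_a$ then yields
$$\operatorname{Re}\Big[e^{-\jmath\vartheta}\int_0^1\bar u_a(u_b-u_a)\varrho\,d\omega\Big]=\frac{\cos\vartheta}\gamma\qquad(1\le a<b).$$

By the reflection formula for $\Gamma$,
$$\int_0^1|u_a|^2\varrho\,d\omega=-2\operatorname{Re}\Psi(a)=\frac2\gamma\Big[\frac{(2\pi a)^\gamma}{\Gamma(1+\gamma)}\cdot\frac{\pi\gamma/2}{\sin(\pi\gamma/2)}-1\Big]\le\frac2\gamma\big((18a)^\gamma-1\big).$$
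The last step uses $1/\Gamma(1+\gamma)\le e^{0.58\gamma}$ and $(\pi\gamma/2)/\sin(\pi\gamma/2)\le(\pi/2)^\gamma$. These follow from the log-convexity of $\Gamma$ and of $x/\sin x$.

Divide $u_1,\dots,u_{n+1}$ by the square root of this bound at $a=n+1$, and embed their span isometrically in $\mathbb C^{n+1}$. $\square$

For $A\ge2$, call the $k$th scale *exceptional* if $\mathrm{MSD}_t>AG^2/(\lambda^2t)$ for some $t\in I_k$. Let $J(H,A)$ be the supremum of the number of exceptional scales over all dimensions, costs, oracles and initial points.

**Theorem 2.** *For every irreducible doubly stochastic $H$ and every $A\ge2$,*
$$\frac1{18}\Big(1+\frac{\kappa_0}{2^{12}A}\Big)^{1/\gamma}-2\ \le\ J(H,A)\ \le\ \Big(1+\frac{C\kappa}{A}\Big)^{1/\gamma}.\tag{11}$$
*The lower bound holds with exact subgradients and arbitrary initial points, and the exceptional scales can be placed arbitrarily late.*

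For every symmetric $H$, this gives $J=\Theta(\kappa/A)$ once $\kappa/A$ exceeds an absolute constant. For any $H$, the slowed matrix $H_\epsilon=I-\epsilon(I-H)$ has the same $\gamma$ and has constants $\kappa/\epsilon$ and $\kappa_0/\epsilon$. Hence $J(H_\epsilon,A)=\Theta(\epsilon^{-1/\gamma})$ as $\epsilon\to0$, so the exponent is sharp for every network.

The last assertion of the theorem rules out a uniform transient time for slowly mixing networks. The number of exceptional scales takes the place of that notion.

**Proof.** On an exceptional scale, $\beta_k\ge\sqrt A-\sqrt{4/3}\ge\sqrt A/6$. If there are $n$ such scales, (7) gives $(n+1)^\gamma\le1+C\kappa/A$. This is the upper bound.

For the lower bound, let $n\ge1$ satisfy $(18(n+1))^\gamma\le1+\kappa_0/(2^{12}A)$. Then
$$m:=\frac{\kappa_0}{8\big((18(n+1))^\gamma-1\big)}\ge512A.$$
It suffices to construct a problem with $n$ exceptional scales. We do so in dimension $4n+2$.

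*Step 1: slopes with an average margin.* Choose a balanced $\zeta\in\mathbb C^N$ with
$$\frac1N|\zeta|^2=\frac14,\qquad \frac1N\zeta^*K\zeta=\frac{\kappa_0}{4\cos\vartheta}e^{\jmath\vartheta}.$$
This is possible by the definition of $\kappa_0$, after conjugating $\zeta$ if necessary. Put $h^0_{a,i}=\zeta_i\xi_a\in\mathbb C^{n+1}\cong\mathbb R^{2n+2}$. Each stacked vector $h^0_a$ is balanced. For $a<b$, define
$$m_{ab,i}=(h^0_{b,i}-h^0_{a,i})^T(Kh^0_a)_i,\qquad m_{ab}=\frac1N\sum_im_{ab,i}.$$
By (10),
$$m_{ab}=\frac{\kappa_0}{4\cos\vartheta}\operatorname{Re}\big[e^{-\jmath\vartheta}\xi_a^*(\xi_b-\xi_a)\big]\ge m.$$

*Step 2: a margin at every node.* Add $n$ coordinates with orthonormal basis $y_1,\dots,y_n$. For $\epsilon>0$, put
$$h_{b,i}=h^0_{b,i}+\epsilon\sum_{a<b}(m_{ab,i}-m_{ab})y_a\quad(b\le n+1),\qquad o_a=\frac{y_a}\epsilon-Kh_a\quad(a\le n).$$
The vectors $h_b$ remain balanced. For $a<b$,
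$$(h_{a,i}-h_{b,i})^To_{a,i}=-(m_{ab,i}-m_{ab})+m_{ab,i}+O(\epsilon^2).$$
We can therefore fix $\epsilon$ so small that, for all $i$ and all $a<b$,
$$(h_{a,i}-h_{b,i})^To_{a,i}\ge m/2,\tag{12}$$
and so that $|h_{b,i}|\le|\zeta_i|+1/8$ for all $b$ and $i$.

*Step 3: the costs.* Add $n$ further coordinates with orthonormal basis $x_1,\dots,x_n$. We choose integers $t_1,\dots,t_n$ successively, each sufficiently large and with $t_{a+1}\ge16t_a$. From now on, the constants in $O(\cdot)$ may depend on the objects of Steps 1 and 2, but not on the $t_a$.

Put $s_a=\sqrt{m/(32t_a)}$ for $a\le n$, and put $s_{n+1}=0$ and $x_{n+1}=0$. On the ball $\mathcal W$ of radius $1/4$ about the origin, define
$$f_i(w)=\frac12|w|^2+\max_{1\le b\le n+1}\big\{(h_{b,i}-s_bx_b)^Tw-s_b^2\big\}.$$
Once $s_1\le1/8$, all subgradients of $f_i$ on $\mathcal W$ have norm at most $|\zeta_i|+1/2$. The root mean square of these bounds is at most $1$, so the problem is admissible with $\lambda=G=1$. At the origin only the last affine piece is active, and $h_{n+1}$ is balanced. Thus $w^\star=0$.

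*Step 4: a biased reference path.* Fix $a\le n$. For $t_a\le t\le8t_a$, put $v_t=s_ax_a+\mu_to_a$. This lies in $\mathcal W^N$ when $t_a$ is large. We claim that piece $a$ attains the maximum at $v_{t,i}$ for every node $i$.

- For $b>a$, (12) shows that piece $a$ exceeds piece $b$ by at least $\mu_tm/2-2s_a^2$. This is nonnegative because $\mu_t\ge1/(8t_a)$.
- For $b<a$, piece $a$ exceeds piece $b$ by at least $s_{a-1}^2-O(1/t_a)$. This is positive when $t_a$ is large.

Hence $g_t=v_t+h_a-s_ax_a=h_a+\mu_to_a$ belongs to $\partial F(v_t)$. Since $HKh_a=Kh_a-h_a$,
$$Hv_t=s_ax_a+\mu_t(o_a+h_a),\qquad z_t=v_t+\mu_tg_t=Hv_t+\mu_t^2o_a.$$
It follows that $\|Hv_t-z_{t+1}\|=O(t^{-2})$ and $\|z_t\|=s_a+O(1/t_a)$. Lemma 1, applied from $t_a$ to $8t_a$, gives
$$\rho_{8t_a}\le\frac14\rho_{t_a}+\frac1{\sqrt{6t_a}}+O(1/t_a).\tag{13}$$

Suppose that $\sqrt{\mathrm{MSD}_t}\le s_a/4$ at both $t=t_a$ and $t=8t_a$. Then
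$$\rho_{t_a}\le\tfrac54s_a+O(1/t_a),\qquad \rho_{8t_a}\ge\tfrac34s_a-O(1/t_a).$$
By (13), $\frac7{16}s_a\le(6t_a)^{-1/2}+O(1/t_a)$. For large $t_a$ this forces $s_a^2\le1/t_a$, that is, $m\le32$. This contradicts $m\ge512A$.

At one of the two times we therefore have $t\,\mathrm{MSD}_t>t_as_a^2/16=m/512\ge A$. Different values of $a$ give different scales, which completes the proof. $\square$

## IV. Extensions to the Consensus Strategy and to Periodic Networks

The consensus strategy replaces Algorithm 1 by
$$w_{t+1}=\Pi_{\mathcal W^N}(Hw_t-\mu_t\hat g_t).$$
Suppose that $H_{ii}\ge h$ for all $i$, where $0<h<1$. Writing $H=hI+(1-h)H'$ with $H'$ doubly stochastic gives
$$\|Hy\|^2\le\|y\|^2-\frac h{1-h}\|(I-H)y\|^2.$$
Take $v_t=v(\mu_t)$, $y=w_t-v_t$ and $\Delta=\hat g_t-g(\mu_t)$. Since $v_t=Hv_t-\mu_tg(\mu_t)$, Young's inequality yields
$$\|w_{t+1}-v_t\|^2\le\|Hy-\mu_t\Delta\|^2\le\|y\|^2-2\mu_t\langle y,\Delta\rangle+\frac{\mu_t^2}h\|\Delta\|^2.$$
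We have $\mathbb E\langle y,\Delta\rangle\ge\mathbb E\|y\|^2$, $\mathbb E\|\Delta\|^2\le4$ and $1-2\mu_t\le q_t$. Thus (3) holds for the distance to $v_t$, with $4\mu_t^2/h$ in place of $\mu_t^2$ and with last term $\|v_t-v_{t+1}\|$. The rest of the proof is unchanged. Theorem 1 therefore holds with $c_\alpha$ replaced by $4c_\alpha/h$ and $\kappa$ replaced by $\kappa+1/h$. The asymptotic constant again does not involve the spectral gap.

Next, let Algorithm 1 use doubly stochastic matrices $H_t$ of period $B$. Assume that they have positive diagonals and that the union of their graphs is strongly connected. On the $NB$ pairs of a phase and a node, define
$$(\widetilde Hv)^{(s+1)}=H_sv^{(s)},\qquad s\in\mathbb Z/B\mathbb Z.$$
The matrix $\widetilde H$ is doubly stochastic and irreducible. Assign $f_i$ to every copy of node $i$, and let $(v(\mu),g(\mu))$ be the pair of Lemma 2 for this lifted network.

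At round $t$, use the phase-$t$ block of $(v(\mu_t),g(\mu_t))$ in Lemma 1, whose proof allows the matrix to vary. Then
$$z_t=H_{t-1}v^{(t-1)}(\mu_t),\qquad H_tv_t-z_{t+1}=H_t\big(v^{(t)}(\mu_t)-v^{(t)}(\mu_{t+1})\big).$$
The norm of one phase is at most $\sqrt B$ times the lifted norm, so the last two terms in (8) gain a factor $\sqrt B$. Theorem 1 therefore holds with the same $c_\alpha$ and with constants $B\kappa(\widetilde H)$ and $\gamma(\widetilde H)$.

In particular, suppose that the nodes take $B$ local steps between communications. Then $\limsup_t t\,\mathrm{MSD}_t\le c_\alpha G^2/\lambda^2$ still holds, for every $B$ and for arbitrarily different local costs.

## V. Examples

We evaluate Theorem 2 on the star and the circle, which were simulated in [1], and on the directed circle. In the table, $A\ge2$ is fixed, $N\to\infty$, and $P$ is the cyclic shift.

| Network | $\kappa=\kappa_0$ | $\gamma$ | Exceptional scales |
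|---|---|---|---|
| Star, edge weights $1/N$ | $N$ | $1$ | $\Theta(N)$ |
| Circle, edge weights $1/3$ | $3/(4\sin^2(\pi/N))$ | $1$ | $\Theta(N^2)$ |
| Directed circle, $H=(I+P)/2$ | $1$ | $2/N$ | $2^{\Theta(N)}$ |

The first two rows follow from the Laplacian spectra. In the third row, $K$ is normal with eigenvalues $1+\jmath\cot(\pi k/N)$, $1\le k<N$.

Both circles have $1-\sigma=\Theta(N^{-2})$, so the spectral gap does not determine how long the network matters. On the directed circle, (7) with $n=1$ gives $e_t^2=O(N)$ at all times. On the undirected circle, $e_t^2$ can reach order $N^2$, by Theorem 2 with $A$ a small multiple of $N^2$. Orienting the circle thus lowers the worst excess, but allows an excess to recur on exponentially many scales.

## VI. Conclusion

For nonsmooth strongly convex costs, the distributed subgradient algorithm can exceed the centralized MSD guarantee by a given factor on only a bounded number of time scales, uniformly in the problem and the dimension. It is therefore asymptotically network independent at the optimal rate, and its cumulative MSD attains the centralized minimax constant of our oracle model. The number of exceptional scales obeys a power law whose exponent is set by the sector angle of $I-H$.

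The two sides of (11) involve the same network constant for all symmetric weights and for directed circles. For other nonsymmetric weights, $\kappa_0$ may be smaller than $\kappa$, and only the exponent is determined. Our proof also uses the strong convexity of every local cost and a fixed or periodic network.
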